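# A NECESSARY AND SUFFICIENT CAPTURE CONDITION FOR A BILEVEL PURSUER-EVADER PROBLEM WITHOUT FORESIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel pursuer-evader problem of Palagachev and Gerdts, the pursuer has to come to rest at the final position of the evader, and it knows this position in advance. We determine how much acceleration the pursuer needs without this knowledge. Let both players start from rest at different points, with symmetric convex bodies $U$ (pursuer) and $V$ (evader) as sets of admissible accelerations. In dimension at least two, a nonanticipative pursuer can enforce capture if and only if $(3+2\sqrt2)V\subseteq U$. For homothetic control sets the critical ratio of the bilevel model is $2$, and we also compute the least capture time that a nonanticipative pursuer can prescribe in advance. For integrators of order $n$ with cubes as control sets, the loss of foresight multiplies the critical ratio by a factor between $\sqrt n$ and $500\sqrt{n\ln n}$.

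*2020 Mathematics Subject Classification.* 49N75, 91A24, 91A65.

*Key words and phrases.* bilevel optimal control, pursuit-evasion, nonanticipative strategy, capture condition.

## 1. Introduction

Palagachev and Gerdts [11, Section 4] illustrate their value function approach to bilevel optimal control by two players who move in the plane with bounded accelerations. The evader is the leader. The pursuer has to reach the evader's final position in minimum time and has to be at rest on arrival. This position is a parameter of the lower level problem, so the pursuer knows it from the start. We ask whether the pursuer can do without this knowledge.

Let $n\ge2$ and $d\ge1$. The position $x(t)\in\mathbb R^d$ of the pursuer and the position $y(t)\in\mathbb R^d$ of the evader obey

$$x^{(n)}(t)=u(t)\in U,\qquad y^{(n)}(t)=v(t)\in V\qquad\text{a.e. in }(0,\infty),\tag{1.1}$$

with measurable controls $u$ and $v$. *Capture* occurs at time $T$ if

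$$x(T)=y(T),\qquad x^{(k)}(T)=0\quad(1\le k\le n-1).\tag{1.2}$$

The following assumptions are in force unless we say otherwise:

- $(A_1)$ $U$ and $V$ are compact, convex, symmetric about the origin, and have nonempty interior.
- $(A_2)$ The players start at points $x_0\neq y_0$, and their derivatives of orders $1,\dots,n-1$ vanish at $t=0$.

The model of [11] has $n=d=2$ and squares as control sets. Its lower level problem takes the following form.

**Problem 1.1** (informed pursuer). *Given $z\in\mathbb R^d$, minimize $T$ over all $u$ with $x(T)=z$ and $x^{(k)}(T)=0$ for $1\le k\le n-1$.*

A *strategy with look-ahead* $\delta\ge0$ is a map $\alpha$ from evader controls to pursuer controls such that, for every $t$, the equality $v=v'$ a.e. in $(0,t+\delta)$ implies $\alpha[v]=\alpha[v']$ a.e. in $(0,t)$. For $\delta=0$ it is called *nonanticipative*, compare [7]. Nonanticipative strategies of the evader are defined in the same way.

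**Problem 1.2** (pursuer without foresight). *Find a nonanticipative strategy $\alpha$ such that, for every $v$, the pair $(\alpha[v],v)$ leads to capture at some time.*

Bilevel and Stackelberg formulations have been used to compute solutions of pursuit games, see [6, 9]. The relation between open-loop and feedback solutions is a classical subject, compare [10]. The usual explicit criteria, however, do not decide Problem 1.2. For $n=2$, Pontryagin's first direct method [12] requires $\{(su,u):u\in U\}$ to contain a translate of $\{(sv,0):v\in V\}$ for $s>0$. This fails however large $U$ is. His alternating integral, see [3, 12], describes the game with fixed final time as a limit of set operations, and we know of no evaluation of it for (1.2). The evasion theorem of Pontryagin and Mishchenko [13] needs an advantage of the evader, whereas our evader may be the weaker player in every direction. Exact conditions for point capture with dynamics of arbitrary order are given in [8], but they concern the miss distance alone. Soft landing games, see [1], require equal velocities, and for (1.1) this can be maintained by copying the evader's control. A pursuer who has to stop cannot just copy it. Every response to the evader has to be undone later, while new responses are due.

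For $n=2$ and $d\ge2$, we prove that Problem 1.2 is solvable if and only if

$$\rho^*V\subseteq U,\qquad\rho^*:=3+2\sqrt2\approx5.83$$

(Theorem 3.4). Otherwise the evader keeps a fixed margin from capture for all time, even against a pursuer with some look-ahead. For homothetic control sets, the informed pursuer only needs a ratio above $2$. For such sets we also find the exact least capture time that can be prescribed in advance (Theorem 2.4). For general $n$, $d\ge2$ and cubes as control sets, we show that foresight is worth a factor $\sqrt n$, up to a factor of order $\sqrt{\ln n}$ (Theorem 4.1). To our knowledge these results are new. The numerical scenario of [11] has ratio $4$, so its capture depends on foresight (Section 5).

To measure the distance from capture on the time scale $\ell>0$, we use

$$m_\ell(t):=\ell^{-n}|x(t)-y(t)|+\sum_{k=1}^{n-1}\ell^{k-n}|x^{(k)}(t)|,$$

where $|\cdot|$ is the Euclidean norm. The support function of a set $B$ is denoted by $h_B$.

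**Remark 1.3.** The system (1.1) is invariant under $(x,y)(t)\mapsto\ell^{-n}(x,y)(\ell t)$, and this substitution turns $m_\ell$ into $m_1$. We refer to it as *scaling*.

## 2. Capture at a prescribed time

Fix $T>0$ and write $\tilde u(s):=u(T-s)$ and $\tilde v(s):=v(T-s)$, so that $s$ is the remaining time. By Taylor's formula, capture at $T$ is equivalent to

$$\int_0^Ts^{k-1}\tilde u\,ds=0\quad(1\le k\le n-1),\qquad\int_0^Ts^{n-1}(\tilde u-\tilde v)\,ds=(n-1)!\,(y_0-x_0).\tag{2.1}$$

We begin with the informed pursuer. By the theorem of Korkin and Zolotarev, see [5, Chapter 3], there is a monic polynomial $q$ of degree $n-1$ with $\int_0^1|q|=4^{1-n}$ whose sign is orthogonal on $(0,1)$ to all polynomials of lower degree.

**Proposition 2.1.** *The displacements that the pursuer can realize from rest to rest in time $T$ form the set $r_nT^nU$, where $r_n:=4^{1-n}/(n-1)!$. If $U=aB$ and $V=bB$ for the unit ball $B$ of a norm, then an informed pursuer can capture every evader control if and only if*

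$$a/b>\rho_n^{\rm S}:=4^{n-1}/n.$$

*Proof.* Under the first $n-1$ conditions in (2.1), we have

$$\int_0^Ts^{n-1}\tilde u\,ds=T^{n-1}\int_0^Tq(s/T)\tilde u\,ds\in4^{1-n}T^nU.$$

Every point of this set is attained by a control $\operatorname{sign}(q(s/T))\,u_0$ with $u_0\in U$. This proves the first claim.

Let $D:=\|y_0-x_0\|$ in the given norm. Then $\|y(T)-x_0\|\le D+bT^n/n!$, with equality for all $T$ if the evader accelerates straight away from $x_0$. The inequality $D+bT^n/n!\le ar_nT^n$ holds for some $T$ exactly when $a/b>\rho_n^{\rm S}$. □

For $n=2$, the value function of Problem 1.1 is therefore $2\sqrt{\|z-x_0\|/a}$, in agreement with [11, (4.1)]. If $a>2b$, the informed pursuer can capture every evader control at the time

$$T^{\rm S}:=2\sqrt{D/(a-2b)},\tag{2.2}$$

and no smaller time has this property.

We now construct nonanticipative strategies. For nodes $1=\theta_0>\dots>\theta_{n-1}>0$, let

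$$\tilde u(s):=\sum_{j=0}^{n-1}A_j\,\tilde v(s/\theta_j),\qquad A_j:=\Big(\theta_j\prod_{i\ne j}(\theta_j-\theta_i)\Big)^{-1},\tag{2.3}$$

where $\tilde v(s):=0$ for $s>T$. This rule uses only present and past values of $v$. The formula for divided differences shows that $\sum_jA_j\theta_j^k$ equals $0$ for $1\le k<n$ and $1$ for $k=n$. Hence (2.3) satisfies (2.1) with $y_0-x_0$ replaced by $0$.

We choose the nodes as Chebyshev points. The same extremal device is used for filters in [4].

**Lemma 2.2.** *Let $\lambda_n:=2^{n-1}(1+\cos\frac\pi{2n})^n$, so that $\lambda_2=\rho^*$. If $\lambda_nV\subseteq U$, then for every sufficiently large $T$ there is a nonanticipative strategy that captures at time $T$.*

*Proof.* Let $c:=\cos\frac{\pi}{2n}$, let $C_n$ be the Chebyshev polynomial of the first kind, and put

$$\Pi(\zeta):=C_n((1+c)\zeta-c),\qquad\theta_j:=\frac{c+\cos(j\pi/n)}{1+c}.$$

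Then $\Pi(0)=0$, the leading coefficient of $\Pi$ is $\lambda_n$, and $\Pi(\theta_j)=(-1)^j=\operatorname{sign}A_j$. Therefore

$$\sum_j|A_j|=\sum_jA_j\Pi(\theta_j)=\lambda_n,$$

and (2.3) takes values in $\lambda_nV$.

For $s>\theta_1T$, only the term $j=0$ is present. On this interval we add a rest-to-rest motion with displacement $y_0-x_0$ and controls in $(\lambda_n-|A_0|)V$. It exists for large $T$ by Proposition 2.1. The sum is admissible and satisfies (2.1). □

For $n=2$, no nonlinear strategy does better. The idea is that a fast pursuer has few possible stopping points, and there must always be enough of them to cover the evader's options. The next lemma measures this freedom.

**Lemma 2.3.** *Let $|k|\le K\le a$ and $s>0$. For $r\in[0,s]$, define*

$$w^+(r):=\min\{ks+a(s-r),\,Kr\},\qquad w^-(r):=\max\{ks-a(s-r),\,-Kr\}.$$

*If $w$ has Lipschitz constant $a$ and $w(s)=ks$, then $w^-(r)\le w(r)\le w^+(r)$ at every $r$ with $|w(r)|\le Kr$. Moreover, $w^-\le w^+$ on $[0,s]$ and*

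$$\int_0^s(w^+-w^-)\,dr=\frac{aK-k^2}{a+K}\,s^2.\tag{2.4}$$

*For $k=0$, we have $\int_0^sw^+\,dr=aKs^2/(2(a+K))$.*

*Proof.* The first claim is immediate. Applied to $w(r)=kr$, it gives $w^-\le w^+$. From

$$w^+(r)=ks+a(s-r)-\max\{(a+k)s-(a+K)r,\,0\}$$

we obtain

$$\int_0^sw^+\,dr=\Big(k+\frac a2-\frac{(a+k)^2}{2(a+K)}\Big)s^2.$$

The integral of $-w^-$ is the same expression with $-k$ in place of $k$. Adding the two gives (2.4). □

**Theorem 2.4.** *Let $n=2$ and $d\ge1$. Let $U=aB$ and $V=bB$ for the unit ball $B$ of a norm, and let $D:=\|y_0-x_0\|$. A nonanticipative strategy that captures every $v$ at the prescribed time $T$ exists if and only if $a\ge\rho^*b$ and*

$$T\ge T^{\rm N}:=\frac{\sqrt{2D(a+\kappa)}}{\kappa},\qquad\kappa:=\frac{a-b+\sqrt{a^2-6ab+b^2}}2.\tag{2.5}$$

*Proof.* Let $\alpha$ be such a strategy. Put $\bar v:=b(y_0-x_0)/D\in V$ and choose $\nu$ with $h_B(\nu)=1$ and $\langle\nu,\bar v\rangle=b$. For a play $(\alpha[v],v)$, let $w(s):=\langle\nu,\dot x(T-s)\rangle$. This function has Lipschitz constant $a$ and vanishes at $0$. Hence

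$$K:=\sup\{|w(s)|/s:\ 0<s\le T,\ v\text{ arbitrary}\}\le a.$$

Fix $v$ and $s$, and put $k:=w(s)/s$. From time $T-s$ on, replace $v$ once by $\bar v$ and once by $-\bar v$. In both new plays the pursuer has the same state at time $T-s$ as before, and afterwards its projected velocity lies between $w^-$ and $w^+$. The two values of $\langle\nu,y(T)\rangle$ differ by $bs^2$, and both plays end in capture. Thus (2.4) yields

$$b\le\frac{aK-k^2}{a+K}.\tag{2.6}$$

Letting $|k|$ tend to $K$, we obtain $K^2-(a-b)K+ab\le0$. Since $K\ge0$, this forces $a>b$ and $a^2-6ab+b^2\ge0$, that is, $a\ge\rho^*b$. It also forces $K\le\kappa$. Note that $\kappa(a-\kappa)=b(a+\kappa)$, so $0<\kappa<a$.

Now take $v\equiv\bar v$. Lemma 2.3 with $s=T$, $k=0$ and the bound $\kappa$ gives

$$D+\frac{bT^2}2\le\frac{a\kappa T^2}{2(a+\kappa)}.$$

Since $a\kappa/(a+\kappa)-b=\kappa^2/(a+\kappa)$, this is (2.5).

Conversely, let $a\ge\rho^*b$ and $T\ge T^{\rm N}$. With the node $\theta:=(a-\kappa)/(a+\kappa)=b/\kappa$, rule (2.3) reads

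$$\tilde u(s)=\frac{a-\kappa}{2b}\,\tilde v(s)-\frac{a+\kappa}{2b}\,\tilde v(s/\theta).\tag{2.7}$$

Its values lie in $aB$. For $s>\theta T$ the second term is absent, which leaves the acceleration $(a+\kappa)/2$ unused. By Proposition 2.1, this reserve realizes every rest-to-rest displacement of norm at most

$$\frac{a+\kappa}2\cdot\frac{(1-\theta)^2T^2}4=\frac{\kappa^2T^2}{2(a+\kappa)}.$$

This number is at least $D$, so (2.1) can be satisfied. □

## 3. Capture at a free final time

In Problem 1.2 the pursuer may choose the capture time during the play, and it may try repeatedly. We show that for $d\ge2$ this does not lower the threshold. First we need a quantitative form of evasion on the line.

**Definition 3.1.** Let $d=1$, $U=[-a,a]$ and $V=[-b,b]$. The pair $(a,b)$ is *evadable* if there is $c_0>0$ with the following property. For every $T>0$ and arbitrary initial states of both players, not necessarily at rest, the evader has a nonanticipative strategy that guarantees $m_T(T)\ge c_0$.

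By scaling, it suffices to check this for $T=1$.

**Lemma 3.2.** *If $n=2$ and $a<\rho^*b$, then $(a,b)$ is evadable.*

*Proof.* Choose $\bar a>a$ such that $\Delta:=b-\bar a/\rho^*>0$. Elementary calculus gives

$$\max_{0\le K\le\bar a}\frac{K(\bar a-K)}{\bar a+K}=\frac{\bar a}{\rho^*},\tag{3.1}$$

with the maximum at $K=(\sqrt2-1)\bar a$. Choose $N\in\mathbb N$ and $\chi\in(0,1)$ such that

$$\eta:=\bar a/N\le\Delta/4,\qquad4\bar a\chi^2\le\Delta/4.$$

Let $T=1$ and $w(r):=\dot x(1-r)$. The evader plays in stages, the first of which starts at remaining time $1$.

Suppose that a stage starts at remaining time $s$, and put $k:=w(s)/s$. If $|k|\ge\bar a$, then $|\dot x(1)|\ge(\bar a-a)s$ whatever the pursuer does. The evader then uses $v=0$ until the end.

Otherwise, let $K\le\bar a$ be the least multiple of $\eta$ that exceeds $|k|$. Form $w^\pm$ as in Lemma 2.3, with $\bar a$ in place of $a$. Since $K^2-k^2\le\eta(\bar a+K)$, formulas (2.4) and (3.1) give

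$$\int_0^s(w^+-w^-)\,dr\le(\bar a/\rho^*+\eta)s^2.$$

Consider the pursuer motions that satisfy

$$|w(r)|<Kr\qquad\text{for all }r\in[\chi s,s].\tag{3.2}$$

They obey $w^-\le w\le w^+$ on $[\chi s,s]$ and $|w|\le2\bar a\chi s$ on $[0,\chi s]$. Hence their final positions lie in an interval $I$ that depends only on the current state and has length at most

$$(\bar a/\rho^*+\eta+4\bar a\chi^2)s^2\le(b-\Delta/2)s^2.$$

The constant controls $\pm b$ lead the evader to two final positions that are $bs^2$ apart. One of these has distance at least $\Delta s^2/4$ from $I$, and the evader applies the corresponding control. If (3.2) holds, it keeps this control to the end, and $|x(1)-y(1)|\ge\Delta s^2/4$. If not, a new stage starts at the first moment at which $|w(r)|=Kr$.

Each new stage starts with $|k|$ equal to the preceding value of $K$. There are therefore at most $N+1$ stages, and the last one starts at some $s\ge\chi^N$. We conclude that

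$$m_1(1)\ge\min\{(\bar a-a)\chi^N,\ \Delta\chi^{2N}/4\}.\qquad\square$$

We say that *the evader escapes* if there are $c,\delta>0$, depending only on $n$, $U$ and $V$, with the following property. Put $\ell:=|y_0-x_0|^{1/n}$. Then for every strategy $\alpha$ with look-ahead $\delta\ell$ there is a control $v$ such that the play $(\alpha[v],v)$ satisfies

$$m_\ell(t)\ge c\qquad\text{for all }t\ge0.$$

In particular, Problem 1.2 then has no solution. Moreover, any given finite look-ahead is insufficient once the initial distance is large enough.

The next proof follows the scheme of Pontryagin and Mishchenko [13], in which a short maneuver is triggered near the target. The additional point is that a moving evader can predict when a stopping pursuer could meet it.

**Theorem 3.3.** *Let $n\ge2$ and $d\ge2$. If $(h_U(\nu),h_V(\nu))$ is evadable for some unit vector $\nu$, then the evader escapes.*

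*Proof.* By scaling we may assume that $|y_0-x_0|=1$. Let $c_0$ be the constant of Definition 3.1, let $R:=\max_{u\in U}|u|$, and choose $\bar v\in V$ with $\langle\nu,\bar v\rangle=h_V(\nu)$. Using multiples of $\bar v$, the evader can play the scalar game for $\langle\nu,x\rangle$ and $\langle\nu,y\rangle$.

Let us first describe the evader's strategy. Choose $t_1>0$ so small that $|x-y|\ge1/2$ on $[0,2t_1]$ for all controls. Fix a small vector $q\ne0$ with $q\perp\nu$. Since $0\in\operatorname{int}V$, the evader can reach at time $t_1$ the *cruising state*

$$\dot y=q,\qquad y^{(k)}=0\quad(2\le k\le n-1).$$

The control $v=0$ maintains this state. Let $0<\varepsilon\le\min\{1,t_1\}$, to be fixed later. The constants $C$ and $L$ below do not depend on $\varepsilon$.

While the evader cruises, an *alarm* occurs at the first time $t_a$ at which

$$|x-y-\varepsilon q|\le(1+R)\varepsilon^n,\qquad|x^{(k)}|\le(1+R)\varepsilon^{n-k}\quad(1\le k\le n-1).\tag{3.3}$$

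The evader then plays the strategy of Definition 3.1 with horizon $\varepsilon$. At $t^*:=t_a+\varepsilon$ it achieves

$$\varepsilon^{-n}|\langle\nu,x(t^*)-y(t^*)\rangle|+\sum_{k=1}^{n-1}\varepsilon^{k-n}|x^{(k)}(t^*)|\ge c_0.\tag{3.4}$$

At this time $y^{(k)}$ differs from its cruising value by at most $C\varepsilon^{n-k}$ for $1\le k\le n-1$. By controllability and scaling, the evader can return to the cruising state in time $L\varepsilon$. It does so and waits for the next alarm. Each maneuver lasts $(L+1)\varepsilon$, so this defines a nonanticipative strategy $\mathcal E$ on $[0,\infty)$.

Put $c_1:=\min\{c_0/2,1/4\}$. We claim that, for small $\varepsilon$, the strategy $\mathcal E$ guarantees $m_1(t)>c_1\varepsilon^n$ for all $t$. Suppose that $m_1(t)\le c_1\varepsilon^n$ for some $t$. Then $t>2t_1$.

Assume first that $t\in J:=[t_a,t_a+(L+2)\varepsilon]$ for some alarm time $t_a$. By (3.3), the bounds

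$$|x^{(k)}|\le C\varepsilon^{n-k}\quad(1\le k\le n),\qquad|\dot y-q|\le C\varepsilon^{n-1}$$

hold on $J$ for all controls. Consequently

$$|x(t)-y(t)-(t^*-t)q|\le C\varepsilon^n,$$

and hence $|t-t^*|\le C\varepsilon^n$. Since $q\perp\nu$, we also have $|\langle\nu,\dot x-\dot y\rangle|\le C\varepsilon^{n-1}$ on $J$. Comparing the times $t$ and $t^*$, we find that the left side of (3.4) is at most

$$\varepsilon^{-n}m_1(t)+C\varepsilon^{n-1}\le c_0/2+C\varepsilon^{n-1}.$$

We fix $\varepsilon$ so small that this contradicts (3.4).

Assume now that $t$ lies in none of the intervals $J$. Then no maneuver meets $[t-\varepsilon,t]$. So the evader cruises there without an alarm, and $y(t)=y(t-\varepsilon)+\varepsilon q$. Taylor expansion at $t$ gives

$$|x(t-\varepsilon)-y(t)|\le m_1(t)+R\varepsilon^n,\qquad|x^{(k)}(t-\varepsilon)|\le m_1(t)+R\varepsilon^{n-k}.$$

Thus (3.3) holds at $t-\varepsilon$, which is again a contradiction. The claim follows. Put $c_2:=c_1\varepsilon^n$.

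It remains to allow for look-ahead. Let $\alpha$ have look-ahead $\delta\in(0,1]$. Extend pursuer controls by zero to negative times and put $u^\delta(t):=u(t-2\delta)$. The trajectory of $u^\delta$ is $x(t-2\delta)$, where $x=x_0$ at negative times. On $(0,t)$, the control $\mathcal E[\alpha[v]^\delta]$ depends only on the restriction of $v$ to $(0,t-\delta)$. By induction over intervals of length $\delta$, there is a control with

$$v=\mathcal E[\alpha[v]^\delta].$$

For this $v$, the quantity $m_1$ formed with the delayed pursuer exceeds $c_2$ at all times.

Suppose that the actual pursuer has $m_1(t)\le c_2/2$ at some time. Then its derivatives at $t$ are bounded by $1$, and Taylor expansion gives

$$\sum_{k=0}^{n-1}|x^{(k)}(t-2\delta)-x^{(k)}(t)|\le C\delta.$$

This is impossible if $C\delta<c_2/2$. Hence the evader escapes, with $c=c_2/2$. □

**Theorem 3.4.** *Let $n=2$ and $d\ge2$, and let $(A_1)$ and $(A_2)$ hold. Problem 1.2 has a solution if and only if*

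$$(3+2\sqrt2)\,V\subseteq U.\tag{3.5}$$

*If (3.5) holds, capture can be enforced at every sufficiently large prescribed time. If (3.5) fails, the evader escapes.*

*Proof.* If (3.5) holds, apply Lemma 2.2. Otherwise there is a unit vector $\nu$ with $h_U(\nu)<\rho^*h_V(\nu)$. Lemma 3.2 and Theorem 3.3 then show that the evader escapes. □

## 4. Dynamics of higher order

In this section, $U=[-a,a]^d$ and $V=[-b,b]^d$ with $d\ge2$. Let $\rho_n^{\rm N}$ be the infimum of the ratios $a/b$ for which Problem 1.2 is solvable. The bounds below do not depend on $d$, $x_0$ or $y_0$.

Two ideas in the proof come from elsewhere. The quadratic form in part (a) is the inverse Gramian familiar from minimum energy and $H^\infty$ control, compare [2]. Part (b) controls a smooth potential by predicting its gradient, as is done in online learning [14].

**Theorem 4.1.** *Let $n\ge2$.*

- (a) *If $a<\binom{2n-1}{n}b$, then the evader escapes.*
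- (b) *If $a\ge125\cdot4^n\sqrt{(\ln n)/n}\;b$, then for every sufficiently large $T$ a nonanticipative strategy captures at time $T$.*

*Consequently,*

$$\sqrt n\le\frac{\rho^{\rm N}_n}{\rho^{\rm S}_n}\le500\sqrt{n\ln n}.\tag{4.1}$$

*Proof.* (a) Put $\gamma:=\binom{2n-1}n$. By Theorem 3.3, it suffices to show that $(a,b)$ is evadable. So consider the scalar game with $T=1$, and write $s=1-t=e^{-\tau}$.

Imagine that both controls are switched off at time $t$. Let $M_k(t)$ be the resulting value of $-(k-1)!\,x^{(n-k)}(1)$ for $1\le k<n$. Let $M_n(t)$ be the resulting value of $(n-1)!\,(y(1)-x(1))$. Then

$$\dot M_k=-s^{k-1}u\quad(k<n),\qquad\dot M_n=s^{n-1}(v-u).$$

The vector $\xi$ with entries $\xi_k:=M_k/s^k$ satisfies

$$\frac{d\xi}{d\tau}=\Lambda\xi-u\mathbf 1+ve_n,$$

where $\Lambda:=\operatorname{diag}(1,\dots,n)$, $\mathbf 1:=(1,\dots,1)^\top$, and $e_n$ is the last unit vector.

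Suppose that $|\xi_k|\ge a+b+1$ for some $k$ at some moment. The remaining change of $M_k$ is at most $(a+b)s^k$, so $|M_k(1)|\ge s^k$ and $m_1(1)\ge s^n/(n-1)!$. It therefore suffices to force $\xi$ out of the cube $\Omega:=\{\|\xi\|_\infty<a+b+1\}$ within a time $\tau$ that is bounded independently of the initial state.

The matrix $\Gamma:=(1/(j+k))_{j,k=1}^n$ is positive definite and satisfies $\Lambda\Gamma+\Gamma\Lambda=\mathbf 1\mathbf 1^\top$. For $P:=\Gamma^{-1}$, this identity and Cauchy's determinant formula give

$$P\Lambda+\Lambda P=P\mathbf 1\mathbf 1^\top P,\qquad P_{nn}=2n\prod_{k=1}^{n-1}\Big(\frac{n+k}{n-k}\Big)^2=2n\gamma^2.$$

For $\sigma=\pm1$, define

$$\xi_\sigma:=\xi+\frac{\sigma b}{2n}e_n,\qquad Q_\sigma:=\xi_\sigma^\top P\xi_\sigma,\qquad Q:=\max\{Q_1,Q_{-1}\}.$$

Then $Q=Q_\sigma$ whenever $\sigma e_n^\top P\xi\ge0$. While $v=\sigma b$, we have $d\xi_\sigma/d\tau=\Lambda\xi_\sigma-u\mathbf 1+\frac12\sigma be_n$. Hence

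$$\begin{aligned}\frac{dQ_\sigma}{d\tau}&=(\mathbf 1^\top P\xi_\sigma)^2-2u\,\mathbf 1^\top P\xi_\sigma+\sigma b\,e_n^\top P\xi_\sigma\\&\ge\gamma^2b^2-a^2+\sigma b\,e_n^\top P\xi.\end{aligned}\tag{4.2}$$

At the times $\tau=0,h,2h,\dots$, the evader selects $\sigma$ with $\sigma e_n^\top P\xi\ge0$ and applies $v=\sigma b$ for one step. The derivative of $\xi$ is bounded in $\Omega$. So for small $h$, the last term in (4.2) stays above $-(\gamma^2b^2-a^2)/2$ as long as $\xi\in\Omega$. Every step spent in $\Omega$ then increases $Q$ by at least $h(\gamma^2b^2-a^2)/2$. Since $Q$ is nonnegative and bounded on $\Omega$, the number of such steps is bounded. This proves (a).

(b) The coordinates can be treated separately, so let $d=1$. We construct a nonanticipative rule that satisfies (2.1) with $y_0-x_0$ replaced by $0$, and for which

$$|u|\le123\cdot4^n\sqrt{(\ln n)/n}\;b.\tag{4.3}$$

For large $T$, the unused part of the bound $a$ then covers the initial distance by Proposition 2.1.

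Write $\zeta=(1-\cos\phi)/2$ with $\phi\in[0,\pi]$, and put $G(\zeta):=(-1)^n\sin((n+1)\phi)$. The function $\zeta^k\sin\phi$ is a sine polynomial with highest term $(-1/4)^k\sin((k+1)\phi)$. Therefore

$$\int_0^1\zeta^kG\,d\zeta=0\quad(k<n),\qquad\int_0^1\zeta^nG\,d\zeta=\omega:=\pi4^{-n-1}.\tag{4.4}$$

Let $\theta:=2^{-1/n}$ and $s_j:=\theta^jT$. By concavity of $t\mapsto1-2^{-t}$, we have $1-\theta\ge1/(2n)$. For $j\ge1$, define $\varepsilon_j$ by

$$\int_{s_j}^{s_{j-1}}s^{n-1}\tilde v\,ds=\varepsilon_j\,\omega s_j^n.$$

Then $|\varepsilon_j|\le\beta:=b/(n\omega)$. Let $z_0:=0$, and let $z_j\in[-\beta,\beta]$ be numbers to be chosen. Put

$$c_j:=\varepsilon_j+z_j-2z_{j-1},\qquad\tilde u(s):=\sum_{j\ge1:\ s\le s_j}c_j\,\frac s{s_j}\,G\Big(\frac s{s_j}\Big).$$

We have $|c_j|\le4\beta$. Since $2s_j^n=s_{j-1}^n$, the series $\sum_j(z_j-2z_{j-1})s_j^n$ telescopes to zero. By (4.4), the required moment conditions thus hold for every choice of the $z_j$. We use this freedom to keep $u$ small.

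For functions on $[0,1]$, let $(SF)(\zeta):=\theta F(\theta\zeta)$. Define

$$F_0:=0,\qquad F_j:=SF_{j-1}+c_jG.$$

For $s\in(s_{j+1},s_j]$, we have $\tilde u(s)=\zeta F_j(\zeta)$ with $\zeta=s/s_j$. It is therefore enough to bound $\|F_j\|_\infty$.

Let $p:=4\ln n\ge2$ and $\Psi(F):=\|F\|_{L^p(0,1)}^2$. A change of variables gives $\Psi(SF)\le\theta^{2-2/p}\Psi(F)\le\theta\Psi(F)$. Differentiating twice and using convexity and Hölder's inequality, we obtain the standard estimate $0\le\Psi''(F)[H,H]\le2(p-1)\|H\|_p^2$ for $F\neq0$. Consequently $\Psi'$ is Lipschitz continuous with constant $2p$, and

$$\Psi(F+H)\le\Psi(F)+\Psi'(F)H+p\|H\|_p^2.\tag{4.5}$$

Put $g_j:=\Psi'(SF_j)G$. For $j\ge1$, put $\hat g_j:=\Psi'(S^2F_{j-1})G$ and choose

$$z_j:=\beta\operatorname{sign}\hat g_j.$$

Then $c_j$ depends only on the values of $\tilde v$ on $[s_j,T]$, so the rule is nonanticipative.

Since $SF_j-S^2F_{j-1}=c_jSG$ and $\|SG\|_p\le\|G\|_p\le1$, we have $|g_j-\hat g_j|\le8p\beta$. It follows that

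$$c_{j+1}g_j\le2\beta|g_j|-2z_jg_j\le4\beta|g_j-\hat g_j|\le32p\beta^2.$$

For the second inequality, note that its left side vanishes if $g_j\hat g_j>0$, and that $|g_j|\le|g_j-\hat g_j|$ otherwise. The resulting bound also holds for $j=0$, because $g_0=0$. Now (4.5) yields

$$\Psi(F_{j+1})\le\theta\Psi(F_j)+48p\beta^2,$$

and hence

$$\|F_j\|_p^2\le96np\beta^2=384\,\beta^2n\ln n.\tag{4.6}$$

To pass to the maximum norm, let $[F]$ denote the Hölder seminorm with exponent $1/2$. From $|\zeta-\zeta'|\ge\sin^2((\phi-\phi')/2)\ge(\phi-\phi')^2/\pi^2$ we obtain $[G]\le\pi(n+1)\le2\pi n$. Also $[SF]\le\theta[F]$, so $[F_j]\le16\pi n^2\beta$. On an interval of length $n^{-4}$ containing a maximum point of $|F_j|$, we thus have $|F_j|\ge\|F_j\|_\infty-16\pi\beta$. Since $n^{4/p}=e$, estimate (4.6) gives

$$\|F_j\|_\infty\le16\pi\beta+e\|F_j\|_p\le96\,\beta\sqrt{n\ln n}.$$

With $\beta=4^{n+1}b/(\pi n)$, this proves (4.3) and hence (b).

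Finally, (4.1) follows from (a), (b), Proposition 2.1 and the inequality $\binom{2n-1}n\ge4^{n-1}/\sqrt n$. □

**Remark 4.2.** Lemma 2.2 also gives $\rho_n^{\rm N}\le\lambda_n$, which is the better bound for small $n$. No other nodes in (2.3) improve on it, because $|\Pi|\le1$ on $[0,1]$ implies $\sum_j|A_j|\ge\sum_jA_j\Pi(\theta_j)=\lambda_n$. On the other hand, $\lambda_n/4^n\to1/2$. So the linear rules (2.3), which are optimal for $n=2$, lose a factor of order at least $\sqrt{n/\ln n}$ for large $n$. That nonlinear controllers can outperform linear ones under bounded disturbances was shown by Stoorvogel [15].

## 5. Application to the Pursuer-Evader scenario

The numerical scenario in [11, Section 4.2] has

$$x_0=(0,0),\qquad y_0=(3,2),\qquad U=[-4,4]^2,\qquad V=[-1,1]^2.$$

Thus $a=4$, $b=1$ and $D=3$ in the maximum norm. By (2.2), the informed pursuer captures every evader control at time $\sqrt6$. Since $4<3+2\sqrt2$, Theorem 3.4 shows that without foresight no strategy enforces capture at any time. This does not affect the results of [11], which concern the open-loop bilevel problem. It shows that the capture computed there cannot be guaranteed by observing the evader.

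For a prescribed capture time, the obstruction can be followed by hand. Suppose that a capturing strategy obeys $|w(s)|\le K_js$ in all plays, where $K_j\le4$. The argument for (2.6) shows that it also obeys this bound with

$$K_{j+1}=\sqrt{3K_j-4}.$$

Starting from $K_0=4$, we obtain approximately $2.83$, $2.12$, $1.53$ and $0.78$. At the next step the radicand is negative, so no such strategy exists.

The following table keeps $b=1$ and $D=3$, and compares the least prescribed capture times (2.2) and (2.5).

| $a$ | with foresight, $T^{\rm S}$ | without foresight, $T^{\rm N}$ |
|---|---|---|
| $4$ | $2.449$ | no capture |
| $3+2\sqrt2$ | $1.770$ | $2.913$ |
| $6$ | $1.732$ | $2.449$ |
| $8$ | $1.414$ | $1.622$ |

The time $T^{\rm N}$ stays finite at the threshold. For $a=6$, the optimal response (2.7) is $\tilde u(s)=\frac32\tilde v(s)-\frac92\tilde v(3s)$. The pursuer first overreacts to each acceleration of the evader, and it cancels the resulting velocity when one third of the remaining time is left.

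## 6. Conclusions and Outlook

For double integrators that start from rest in dimension at least two, with symmetric convex bodies as control sets, capture at rest without foresight is possible exactly when $(3+2\sqrt2)V\subseteq U$. For homothetic control sets, all ratios strictly between $2$ and $3+2\sqrt2$ therefore give capture in the bilevel model and escape in the game. For integrators of order $n$ with cubes as control sets, the quotient of the two thresholds grows like $\sqrt n$, up to a factor of order $\sqrt{\ln n}$.

Three questions remain open. We have not determined the exact threshold for $n\ge3$, or whether the logarithm in (4.1) is needed. Theorem 3.3 uses a second space dimension, so on the line our threshold is proved sharp only for a prescribed final time. Finally, if the pursuer may choose the capture time during the play, we know only that its optimal worst-case time lies between $T^{\rm S}$ and $T^{\rm N}$.
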